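\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Uc}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\Risk}{\mathrm R_{\Uc}}
\newcommand{\RERM}{\mathrm{RERM}}
\newcommand{\MAJ}{\mathrm{MAJ}}
\newcommand{\supp}{\operatorname{supp}}

\title{Bagging Robustly Learns VC Classes:\\ A Short Proof by Cross-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of \citet{M26}: in the realizable setting, bagging $O(d^\star+\log(1/\delta))$ robust empirical risk minimizers gives robust risk $O((d+\log(1/\delta))/n)$ with probability $1-\delta$, where $d$ and $d^\star$ are the VC and dual VC dimensions. Earlier proofs turn a leave-one-out bound into a high-probability bound by running a forward and a reverse martingale along the prefixes of the sample. We replace this step by one hold-out calculation and Jensen's inequality. The only results quoted are Sauer's lemma and, to bound the number of voters, the Vapnik--Chervonenkis theorem. The proof also covers ordinary bagging, so the random prefixes in Montasser's algorithm can be dropped.
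\end{abstract}

\section{Introduction}

An adversarially robust predictor must label a test point correctly even after the point has been perturbed. Let $\X$ be an instance space, let $\Y=\{-1,1\}$, and let $\Uc(x)\subseteq\X$ be the nonempty set of perturbations allowed at $x$. The \emph{robust risk} of $f:\X\to\Y$ under a distribution $P$ on $\X\times\Y$ is
\[
\Risk(f;P)=\Pr_{(X,Y)\sim P}\bigl[\exists z\in\Uc(X):\ f(z)\ne Y\bigr].
\]
Fix a class $\Fc\subseteq\Y^\X$ of VC dimension $d$. Its \emph{dual VC dimension} $d^\star$ is the VC dimension of the family of sets $\{f\in\Fc:f(z)=1\}$, $z\in\X$. A distribution $P$ is \emph{robustly realizable} if $\inf_{f\in\Fc}\Risk(f;P)=0$. A finite sample is robustly realizable if some $f\in\Fc$ is correct on all perturbations of all its examples. An \emph{$\RERM$ oracle} maps each finite sequence $S$ of examples to some $\widehat f_S\in\Fc$ of least empirical robust risk. Its choice may depend on the order and multiplicities in $S$.

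A single RERM can fail to learn even when $d=1$, and the first improper learner for this problem had a sample bound that can be exponential in $d$ \citep{MHS19}. \citet{M26} reduced the dependence to linear by applying bagging \citep{B96} to the oracle. Independently, \citet{HS26} reached the same rate with a related vote and an elementary leave-one-out bound. Both proofs obtain the dependence on the confidence $\delta$ from the martingale argument of \citet{ACSZ23}, and both algorithms vote over many prefixes of the sample so that this argument applies. This note asks:
\begin{center}
\emph{Can the high-probability guarantee be proved directly, without martingales or prefixes?}
\end{center}

\subsection{Main Result}

It can. We analyze the following procedure, in which the law $\tau$ of the prefix length is a parameter.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: Bagging with an RERM oracle}\\[2pt]
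\textbf{Input:} $S=((X_i,Y_i))_{i=1}^n$, an integer $N$, and a fixed law $\tau$ on the integers in $[n/4,n]$.\\
Independently for $j=1,\dots,N$:\\
\hspace*{1.5em}1. Draw $t\sim\tau$, and then draw $I=(i_1,\dots,i_t)$ uniformly from $[t]^t$.\\
\hspace*{1.5em}2. Let $f_j=\widehat f_{S(I)}$, where $S(I)=((X_{i_1},Y_{i_1}),\dots,(X_{i_t},Y_{i_t}))$.\\
\textbf{Output:} $\MAJ(f_1,\dots,f_N)$, with ties broken arbitrarily.
\end{minipage}}
\end{center}

\begin{theorem}[Realizable]\label{thm:main}
There is a universal constant $c$ with the following property. Let $\Fc$ have VC dimension $d\ge1$ and dual VC dimension $d^\star$. Let $\Uc$ be any perturbation map, $\widehat f$ any deterministic $\RERM$ oracle, and $P$ any robustly realizable distribution. Let $n\ge4$, $\delta\in(0,1)$ and $N\ge c\,(d^\star+\log(2/\delta))$. Then for every choice of $\tau$, with probability at least $1-\delta$ over $S\sim P^n$ and the bootstraps, Algorithm~1 satisfies
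\[
\Risk\bigl(\MAJ(f_1,\dots,f_N);P\bigr)\le\frac{640}{n}\Bigl(70d+\log\frac2\delta\Bigr).
\]
\end{theorem}

Taking $\tau$ uniform on $\{\lceil n/4\rceil,\dots,n-1\}$ gives Theorem~1 of \citet{M26}, for the same algorithm and with the same sample and oracle complexity. (If $d=0$, then $\Fc$ is a single function of robust risk zero, and there is nothing to prove.) Taking $t=n$ always gives the guarantee for Breiman's original procedure, a case that the prefix argument does not cover. Logarithms are natural, and the constants are not optimized.

\section{Discussion, Implications, and Related Work}

\paragraph{The Two Earlier Proofs.}
\citet{M26} derives a leave-one-out bound from a second-moment theorem for consistent learners \citep{AHLZ24,RZ26}. He then applies the forward and reverse martingale inequalities of \citet{ACSZ23}, a lemma on averaging margins, and sparsification. The simplest earlier proof that we know is that of \citet{HS26}. They keep each example with probability $1/2$, and replace the second-moment theorem by a two-step count based on Sauer's lemma. They still invoke the martingale argument, and their sparsified learner makes $O(d^\star+\log(n/\delta))$ oracle calls on each of $\Theta(n)$ prefixes. The proof below needs neither the second-moment theorem nor the martingales.

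\paragraph{Borrowed Ideas.}
Lemma~\ref{lem:loo} is the count of \citet{HS26}, adapted to bootstraps and condensed into one inequality. Fixing one perturbation per example, and viewing deletion of an example as conditioning the subsample, are common to that paper and \citet{M26}. A truncated loss like our $\ell$ appears in the agnostic analysis of \citet{HS26}. Sorting bootstraps by their number of distinct indices is used by \citet{L23}. Sparsifying a vote through the dual class is due to \citet{MY16}, and we use it as \citet{M26} does.

\paragraph{Cross-Validation.}
Applying Jensen's inequality across the splits of a sample goes back to the treatment of $U$-statistics by \citet{H63}. \citet{BKL99} used it to show that cross-validation is at least as accurate as a single hold-out estimate, and \citet{C10} proved concentration bounds for the cross-validation of subsampled votes. Our contribution, Lemma~\ref{lem:mgf}, combines this device with two observations. A worst-case leave-one-out bound controls the cross-validation loss on \emph{every} realizable sample, and bagging is already an average over splits.

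\paragraph{Implications.}
With $\Uc(x)=\{x\}$, the argument gives a short proof that ordinary bagging is an optimal PAC learner \citep{L23}; see Remark~\ref{rem:larsen}. We do not revisit the oracle lower bound of \citet{M26} or the agnostic rates of \citet{HS26}.

\section{Technical Overview}

Condition on the prefix length $t$ and on the number $m$ of distinct indices in the bootstrap, which is usually about $0.63t$. The set of drawn indices is then a uniformly random $m$-subset of $[t]$.

\paragraph{Leave-One-Out Error.}
Suppose that each of $b$ examples has a perturbation that fools a constant fraction of the RERMs trained without it. A random RERM then errs on $\Omega(b)$ of these perturbations on average. But a given pattern of $k$ errors has probability at most $2^{-k}$, because the bootstrap must miss all $k$ examples. There are only $(eb/d)^d$ patterns, so $b=O(d)$.

\paragraph{High Probability.}
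We may draw the $m$-subset by first setting aside a random eighth of the indices and then sampling from the rest. For a fixed split, the examples set aside are an independent test set. For a fixed sample, their total loss averages $O(d)$ over the splits, by the leave-one-out bound. Jensen's inequality joins these two statements into a bound on an exponential moment of the population loss.

\section{Proof of Theorem~\ref{thm:main}: Sample and Oracle Complexity}

As usual, the functions that occur are assumed measurable. We quote two classical results.

\begin{fact}[\citealp{S72}]\label{fact:sauer}
On any $b\ge d$ points, not necessarily distinct, $\Fc$ realizes at most $(eb/d)^d$ label vectors.
\end{fact}

\begin{fact}[\citealp{VC71}, with Fact~\ref{fact:sauer}]\label{fact:vc}
There is a universal constant $c$ such that the following holds for every distribution and every family of sets of VC dimension $D$. Given $N\ge c\,(D+\log(2/\delta))$ independent draws, with probability at least $1-\delta/2$, every set in the family has empirical frequency within $1/8$ of its probability.
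\end{fact}

\paragraph{The Loss of a Vote.}
For a distribution $Q$ on $\Fc$, define
\begin{gather*}
a(Q;x,y)=\sup_{z\in\Uc(x)}\ \Pr_{f\sim Q}[f(z)\ne y],\\
\ell(Q;x,y)=\max\bigl\{a(Q;x,y)-\tfrac18,\,0\bigr\},
\qquad
L(Q)=\E_{(X,Y)\sim P}\,\ell(Q;X,Y).
\end{gather*}
All three take values in $[0,1]$. They are convex in $Q$, since $a$ is a supremum of linear functions.

\paragraph{Bagging on a Subset.}
Write $\supp(I)$ for the set of entries of a sequence $I$. Call a pair $(t,m)$ \emph{typical} if $t\ge200$ and $t/2\le m\le3t/4$, and fix a typical pair until Section~\ref{sec:together}. For $T\subseteq[t]$ with $|T|\ge m$, let
\[
Q_T=\text{the law of }\widehat f_{S(I)}\text{ for $I$ uniform on }\{I\in[t]^t:\ \supp(I)\subseteq T,\ |\supp(I)|=m\}.
\]
Thus $Q_T$ depends only on the examples indexed by $T$. Every $m$-set is the support of equally many sequences, so $\supp(I)$ is a uniform $m$-subset of $T$, and given its support, the law of $I$ does not depend on $T$. Hence, if $T$ is a uniform subset of $[t]$ of any fixed size at least $m$, then
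\begin{equation}\label{eq:average}
Q_{[t]}=\E_T\,Q_T.
\end{equation}

\subsection{Leave-One-Out Analysis}

\begin{lemma}\label{lem:loo}
If $S$ is robustly realizable and $V\subseteq[t]$ has $|V|\ge7t/8$, then
\[
\sum_{i\in V}\ell\bigl(Q_{V\setminus\{i\}};X_i,Y_i\bigr)\le700d.
\]
\end{lemma}

\begin{proof}
Let $B$ be the set of indices with a nonzero term, and let $b=|B|$. It suffices to show that $b\le700d$, so assume $b\ge d$. For each $i\in B$, fix $z_i\in\Uc(X_i)$ such that $f(z_i)\ne Y_i$ with probability more than $1/8$ over $f\sim Q_{V\setminus\{i\}}$. Draw $I$ as in the definition of $Q_V$, and let
\[
A=\{i\in B:\ \widehat f_{S(I)}(z_i)\ne Y_i\}.
\]
Each $i\in B$ is absent from $I$ with probability $1-m/|V|\ge1/7$, and given that it is absent, $\widehat f_{S(I)}$ has law $Q_{V\setminus\{i\}}$. Therefore $\E|A|\ge b/56$.

The oracle is robustly correct on $S(I)$, so $A$ is disjoint from $\supp(I)$. A uniform $m$-subset of $V$ misses $k$ given elements with probability at most $(1-m/|V|)^k\le2^{-k}$. So $\Pr[A=A_0]\le2^{-|A_0|}$ for every possible value $A_0$ of $A$. By Fact~\ref{fact:sauer} there are at most $(eb/d)^d$ such values, and Jensen's inequality gives
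\[
2^{b/56}\le\E\,2^{|A|}=\sum_{A_0}2^{|A_0|}\Pr[A=A_0]\le(eb/d)^d.
\]
Thus $u=b/d$ satisfies $2^{u/56}\le eu$, which fails for all $u\ge700$.
\end{proof}

\subsection{High-Probability Bound by Cross-Validation}

\begin{lemma}\label{lem:mgf}
If $P$ is robustly realizable and $S\sim P^n$, then $\E_S\exp\bigl(tL(Q_{[t]})/20\bigr)\le2^{100d}$.
\end{lemma}

\begin{proof}
The sample is robustly realizable almost surely, since the probability that it is not is at most $n\Risk(f;P)$ for every $f\in\Fc$. Let $h=\lfloor t/8\rfloor\ge t/10$. Let $T$ be a uniform $(t-h)$-subset of $[t]$, independent of $S$, and consider the hold-out loss
\[
H_T=\sum_{i\in[t]\setminus T}\ell(Q_T;X_i,Y_i).
\]

\emph{Fix a robustly realizable sample.} Choosing $T$ and then a uniform $i\in[t]\setminus T$ is the same as choosing a uniform $(t-h+1)$-set $V$, then a uniform $i\in V$, and setting $T=V\setminus\{i\}$. So by Lemma~\ref{lem:loo},
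\begin{equation}\label{eq:cv}
\E_T\,H_T=\frac{h}{t-h+1}\,\E_V\sum_{i\in V}\ell\bigl(Q_{V\setminus\{i\}};X_i,Y_i\bigr)\le\frac17\cdot700d=100d.
\end{equation}

\emph{Fix instead the split $T$.} Given the examples indexed by $T$, the $h$ terms of $H_T$ are independent, lie in $[0,1]$, and have mean $L(Q_T)$. Since $2^{-u}\le1-u/2$ on $[0,1]$, the conditional expectation of $2^{-H_T}$ is at most $(1-L(Q_T)/2)^h\le e^{-hL(Q_T)/2}$. Hence
\begin{equation}\label{eq:holdout}
\E_S\bigl[e^{hL(Q_T)/2}\,2^{-H_T}\bigr]\le1.
\end{equation}

By \eqref{eq:average} and convexity, $L(Q_{[t]})\le\E_TL(Q_T)$. Together with \eqref{eq:cv} and Jensen's inequality, this gives, almost surely,
\[
e^{hL(Q_{[t]})/2}\,2^{-100d}
\le\exp\Bigl(\E_T\bigl[\tfrac h2L(Q_T)-H_T\log2\bigr]\Bigr)
\le\E_T\bigl[e^{hL(Q_T)/2}\,2^{-H_T}\bigr].
\]
By \eqref{eq:holdout}, the right side has expectation at most $1$ over $S$. The lemma follows since $h/2\ge t/20$.
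\end{proof}

\subsection{Putting the Pieces Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound exceeds $1$ when $n<800$, so assume $n\ge800$. Then $t\ge200$ always. Let $w_{t,m}$ be the probability that a round of the algorithm has prefix length $t$ and $|\supp(I)|=m$. These weights do not depend on $S$. Given $S$, the voters are independent with law
\[
Q=\sum_{t,m}w_{t,m}\,Q^{t,m},
\]
where $Q^{t,m}$ is the law of a voter conditioned on $(t,m)$. For a typical pair, $Q^{t,m}$ is the $Q_{[t]}$ above.

\emph{Atypical pairs have total weight at most $1/8$.} Given $t\ge200$, the number of indices missed by $I$ has mean $t(1-1/t)^t\in[0.35t,0.37t]$. It is a sum of $t$ indicators, which are negatively correlated because $(1-2/t)^t\le(1-1/t)^{2t}$, so its variance is at most $t/4$. By Chebyshev's inequality, it lies outside $[t/4,t/2]$ with probability at most $(t/4)/(t/10)^2\le1/8$.

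\emph{Typical pairs have small loss.} Let $W=\sum_{\text{typical}}w_{t,m}L(Q^{t,m})$. Jensen's inequality, $t\ge n/4$ and Lemma~\ref{lem:mgf} give
\[
\E_S\,e^{nW/80}\le\sum_{\text{typical}}w_{t,m}\,\E_S\,e^{tL(Q^{t,m})/20}+\sum_{\text{atypical}}w_{t,m}\le2^{100d}\le e^{70d}.
\]
By Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:W}
W\le\frac{80}{n}\Bigl(70d+\log\frac2\delta\Bigr).
\end{equation}
Now use the convexity of $a$, with $a\le1$ on atypical pairs and $a\le\frac18+\ell$ on typical ones. For every $(x,y)$ this gives $a(Q;x,y)\le\frac14+\sum_{\text{typical}}w_{t,m}\,\ell(Q^{t,m};x,y)$. The last sum has mean $W$ under $P$, so
\begin{equation}\label{eq:margin}
\Pr_{(X,Y)\sim P}\bigl[a(Q;X,Y)\ge\tfrac38\bigr]\le8W.
\end{equation}

\emph{The $N$ voters approximate $Q$.} Given $S$, apply Fact~\ref{fact:vc} to $Q$ and the sets $\{f\in\Fc:f(z)=1\}$, $z\in\X$. With probability at least $1-\delta/2$, for all $z$ at once, the fraction of voters giving $z$ either label is within $1/8$ of the corresponding probability under $Q$. Suppose this holds. If the majority differs from $y$ at some $z\in\Uc(x)$, then at least half of the voters do, so $a(Q;x,y)\ge3/8$. By \eqref{eq:margin}, the robust risk of the majority is at most $8W$. A union bound with \eqref{eq:W} completes the proof.
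\end{proof}

\begin{remark}[Classical PAC Learning]\label{rem:larsen}
When $\Uc(x)=\{x\}$, Fact~\ref{fact:vc} is not needed. At an example with $a(Q;x,y)<3/8$, Hoeffding's inequality shows that the majority errs with probability at most $e^{-N/32}$. If $N\ge32\log(2n/\delta)$, then by Markov's inequality such errors have $P$-mass at most $1/n$ with probability at least $1-\delta/2$. The risk is then at most $8W+1/n$. With $t=n$, this and \eqref{eq:W} recover the theorem of \citet{L23} for bootstraps of size $n$.
\end{remark}

\section*{AI Disclosure}
This note, including its proofs, was produced by the AI model Claude.

\end{document}
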